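# The Price of Frozen Noise: Diffusion Codebook Models as Iterated Function Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noise vectors does a diffusion model need?

A denoising diffusion codebook model (DDCM) draws $K$ noise vectors for each of its $T$ steps once, and afterwards only chooses among them. Its inventors found that very small codebooks give good samples and left the explanation open. We answer this sampling question by proving a bound that resembles the collage theorem for iterated function systems.

For data of metric entropy $H$, counting outputs suggests that $T\log K\approx H$ should suffice. At fixed relative resolution and for $K\le H$, the true worst-case threshold is $KT\asymp H^2$, whatever the ambient dimension. Centred Gaussian codebooks attain it, even with $K=2$, and no unbiased codebook does better with an accurate sampler. The independent codebooks used in practice need $K\gtrsim H$, however many steps are taken. They nevertheless match every fixed statistic with relative variance at most $1/K$. In the limit of fine steps they keep a fraction $1-1/K$ of the entropy and of the Hausdorff dimension of the data, and their worst-case total variation error is asymptotically $\operatorname{erf}\sqrt{H/4K}$. Both constants are sharp.

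## 1. Introduction

Ohayon et al. (2025) replaced the fresh Gaussian noise of a diffusion sampler by a uniform choice from a fixed codebook. With 64 vectors per step, the Fréchet Inception Distance (FID) was close to that of the original model. Their motivation was a count: two vectors and a thousand steps already give $2^{1000}$ outputs. In their Section 7 they ask for a theoretical explanation of why this sampling works, and separately of why their index selection rules work. We address the first question.

Existing results do not reach it. Convergence bounds for diffusion samplers, including the dimension-free bounds of Aghapour and Bayraktar (2026), assume fresh noise. Diffusion codecs based on channel simulation produce the right law only after averaging over the codebook (Theis et al., 2022). Venkataramanan et al. (2014) and Padhya (2026) study the encoding of a given signal. For a frozen codebook, classical soft covering uses exponentially many independent words (Wyner, 1975), and cubature needs more words per step than the ambient dimension (Lyons and Victoir, 2004). We know of no earlier guarantee for the law that a DDCM samples.

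Our starting point is the idea of Dooms (2026) that a denoising chain is an iterated function system (IFS), whose training loss acts as a collage error and whose diversity is measured by the dimension of an attractor. That work concerns the deterministic sampler, and we use none of its theorems. The viewpoint fits a DDCM closely, since each step consists of $K$ fixed maps. We prove three groups of results.

- **Collage structure (Section 3).** The distance from the sampled law to the data is bounded by the excess training loss and by one further quantity, the *leak* of the codebook. For separated modes the bound is two-sided.

- **Codebook threshold (Section 4).** Centred codebooks sample every source of metric entropy $H$ once $KT\gg H^2$. For some sources, every unbiased codebook with $KT\ll H^2$ fails, including non-Gaussian codebooks designed from the data.

- **Attractor geometry (Section 5).** With fine steps, a DDCM becomes a diffusion in which part of the Brownian motion is frozen. We find the exact worst-case loss of entropy, of dimension and of accuracy, and show that every non-degenerate source loses entropy under independent codebooks.

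## 2. Background

### 2.1 Denoising Diffusion Samplers

Logarithms are natural. The symbol $c_0$ and the constants hidden in $O(\cdot)$ are absolute.

Let $X\sim\mu$ have bounded support in $\mathbb R^d$, and let $W$ be an independent Brownian motion. We index noise levels by the signal-to-noise ratio $t$ and set
$$\Theta_t=tX+W_t,\qquad m(t,\theta)=\mathbb E[X\mid\Theta_t=\theta],\qquad D(t)=\mathbb E|X-m(t,\Theta_t)|^2 .$$
The function $D$ is continuous and decreases to zero. By Guo et al. (2005),
$$I(t):=I(X;\Theta_t)=\tfrac12\int_0^tD(s)\,ds. \tag{1}$$

A *sampler* consists of a schedule $0=t_0<\dots<t_T=\tau$, with steps $h_i=t_{i+1}-t_i$, and a measurable network $\hat m$. It computes
$$\theta_0=0,\qquad \theta_{i+1}=\theta_i+h_i\hat m(t_i,\theta_i)+\sqrt{h_i}\,\xi_i,\qquad \hat X=\hat m(\tau,\theta_T). \tag{2}$$
For independent standard Gaussian $\xi_i$, this is the sampler of Ho et al. (2020) in rescaled coordinates, started at zero signal and using the posterior variance. Ohayon et al. use the other standard variance. It is larger by the factor $(1+t_{i+1})/(1+t_i)$, which tends to one with the step size.

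**Definition 1 (Collage Error).** The *collage error* of a sampler is its excess training loss
$$\mathcal E=\tfrac12\sum_{i<T}h_i\,\mathbb E|X-\hat m(t_i,\Theta_{t_i})|^2-I(\tau).$$
Its *baseline error* at resolution $\eta$ is
$$e_\eta=\sqrt{\mathcal E/2}+\mathbb P\big(|X-\hat m(\tau,\Theta_\tau)|>\eta\big).$$

Neither quantity involves a codebook. By orthogonality, the collage error splits into two non-negative parts, due to the schedule and to the network:
$$2\mathcal E=\Big(\sum_ih_iD(t_i)-2I(\tau)\Big)+\sum_ih_i\,\mathbb E|(m-\hat m)(t_i,\Theta_{t_i})|^2. \tag{3}$$

### 2.2 Codebook Models as Iterated Function Systems

**Definition 2 (Codebooks).** A *codebook* $\mathcal C$ consists of independent random lists $\mathcal C_i=(\mathcal C_i(1),\dots,\mathcal C_i(K))$ of vectors in $\mathbb R^d$, for $i<T$, with $K\ge2$. It is *unbiased* if $\mathcal C_i(k)\sim\mathcal N(0,I_d)$ when $k$ is an independent uniform index.

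It is *Gaussian* if each list is jointly Gaussian with mean zero and $\operatorname{Cov}(\mathcal C_i(k),\mathcal C_i(l))=G_{kl}I_d$ for a correlation matrix $G$. In that case we put
$$\alpha=K^{-2}\sum_{k,l}G_{kl},\qquad\beta=K^{-2}\sum_{k,l}G_{kl}^2 .$$

The *independent* codebook of Ohayon et al. has $\alpha=\beta=1/K$. Subtracting the average of each list and multiplying by $\sqrt{K/(K-1)}$ gives the *centred* codebook, with $\alpha=0$ and $\beta=1/(K-1)$.

A DDCM runs (2) with $\xi_i=\mathcal C_i(k_i)$, where the indices $k_i$ are uniform and independent. Once $\mathcal C$ is fixed, step $i$ applies one of the maps
$$\Phi_{i,k}(\theta)=\theta+h_i\hat m(t_i,\theta)+\sqrt{h_i}\,\mathcal C_i(k).$$
The law of the state evolves by the operator $\nu\mapsto K^{-1}\sum_k(\Phi_{i,k})_\#\nu$ of Hutchinson (1981), although the maps need not be contractions. Our object of study is the resulting *attractor measure*
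$$\mu_{\mathcal C}=\operatorname{Law}(\hat X\mid\mathcal C).$$

Since $\mu_{\mathcal C}$ has finite support, we compare it with $\mu$ at a positive resolution:
$$\Delta_\eta(\mu_{\mathcal C},\mu)=\sup_A\big[\mu_{\mathcal C}(A)-\mu(A^\eta)\big],$$
where $A^\eta$ is the closed $\eta$-neighbourhood of $A$. By Strassen (1965), this is the smallest probability, over all couplings, that a sample and a data point are more than $\eta$ apart.

### 2.3 Gaussian Inequalities

We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and the elementary facts
$$\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))\ge\tfrac12|\operatorname{mean}\nu|^2,\qquad \mathrm{TV}(\mathcal N(a,1),\mathcal N(0,1))=\operatorname{erf}\sqrt{a^2/8}. \tag{4}$$

**Theorem 3 (Nelson, 1973; Borell, 1985).** *Let $U,U'$ be independent Brownian motions, $\alpha\in[0,1)$ and $B=\sqrt\alpha\,U+\sqrt{1-\alpha}\,U'$. Let $A,A'$ be measurable sets of paths and $p=\mathbb P(U\in A)$.*

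*(a) For $u\ge0$, we have $\mathbb E\big[\mathbb P(U\in A\mid B)^{1+u}\big]\le p^{(1+u)/(1+\alpha u)}$.*

*(b) We have $\mathbb P(U\in A,\,B\in A')\le\mathbb P(Z\ge z,\,Z'\ge z')$. Here $Z,Z'$ are jointly standard normal with correlation $\sqrt\alpha$, and $z,z'$ are chosen so that the marginal probabilities agree.*

## 3. Collage Structure of the Codebook Sampler

### 3.1 Fixed Statistics

**Proposition 4 (Fixed Statistics).** *Let $\hat\mu$ be the output law of any sampler with fresh noise. For the independent codebook and every $f\in L^2(\hat\mu)$,*
$$\mathbb E\,\mu_{\mathcal C}(f)=\hat\mu(f),\qquad\operatorname{Var}\mu_{\mathcal C}(f)\le\operatorname{Var}_{\hat\mu}(f)/K.$$

*Proof.* The first claim holds because the codebook is unbiased. For the second, run the model twice with the same codebook. Independently at each step, the two noises coincide with probability $1/K$ and are otherwise independent. Let $\sum_Sf_S$ be the Hoeffding decomposition of $f(\hat X)$ as a function of $(\xi_i)$. The covariance of the two runs is then
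$$\operatorname{Var}\mu_{\mathcal C}(f)=\sum_{S\ne\emptyset}K^{-|S|}\,\mathbb Ef_S^2\le \operatorname{Var}_{\hat\mu}(f)/K .\qquad∎$$

This controls tests chosen before the codebook. The distance $\Delta_\eta$ also allows tests chosen after it.

### 3.2 A Collage Theorem

The classical Collage Theorem bounds the distance to an attractor by applying the maps to the target itself (Barnsley, 1988). In the same spirit, we evaluate the maps along a true noisy path of the data and hide that path in the codebook.

**Definition 5 (Planted Law and Leak).** Let $Q$ be the law of an unbiased codebook and its uniform indices. Under the *planted law* $P$, draw $X$ and $W$ and put
$$v_i=\sqrt{h_i}\,\big(X-\hat m(t_i,\Theta_{t_i})\big),\qquad \xi_i=v_i+(W_{t_{i+1}}-W_{t_i})/\sqrt{h_i}.$$
Then draw each $(\mathcal C_i,k_i)$, independently, from its $Q$-conditional law given $\mathcal C_i(k_i)=\xi_i$. The *leak* is
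$$\ell=\mathrm{TV}(P_{X,\mathcal C},\ \mu\otimes Q_{\mathcal C}).$$

Under $P$, recursion (2) gives $\theta_i=\Theta_{t_i}$. Given $X$ and the earlier lists and indices, $v_i$ is determined and $\xi_i\sim\mathcal N(v_i,I)$. The list $\mathcal C_i$ therefore has conditional density $q_{v_i}$ with respect to $Q$, where
$$q_v(\mathcal C_i)=\frac1K\sum_k\exp\big(\langle v,\mathcal C_i(k)\rangle-|v|^2/2\big). \tag{5}$$
Averages of this form are familiar from soft covering and from minimal random coding (Havasi et al., 2019).

**Theorem 6 (Collage Theorem for Codebook Models).** *For every sampler and every unbiased codebook,*
$$\mathbb E\,\Delta_\eta(\mu_{\mathcal C},\mu)\le\ell+e_\eta .$$
*If the points of $\operatorname{supp}\mu$ are more than $2\eta$ apart, then also $\mathbb E\,\Delta_\eta(\mu_{\mathcal C},\mu)\ge\ell-e_\eta$.*

*Proof.* Both laws produce $(\mathcal C,k)$ from $\xi$ by the same kernel. Under $P$, the vectors $\xi$ and $(\Theta_{t_i})_i$ determine each other, and $\Theta_\tau$ is sufficient for $X$. The usual variational identity for diffusion models (Kingma et al., 2021) thus reads
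$$\mathrm{KL}(P_{\mathcal C,k}\|Q)=\mathrm{KL}(P_\xi\|Q_\xi)=\tfrac12\sum_i\mathbb E|v_i|^2-I(X;\xi)=\mathcal E .$$
Hence $\mathrm{TV}(P_{\mathcal C,k},Q)\le\sqrt{\mathcal E/2}$. Note also that $\hat X=\hat m(\tau,\Theta_\tau)$ under $P$.

Let $A_{\mathcal C}$ attain the supremum defining $\Delta_\eta$. It can be chosen measurably among the subsets of the $K^T$ outputs. Then
$$\mathbb E\,\mu_{\mathcal C}(A_{\mathcal C})=Q(\hat X\in A_{\mathcal C})\le P(X\in A_{\mathcal C}^\eta)+e_\eta\le\mathbb E\,\mu(A_{\mathcal C}^\eta)+\ell+e_\eta .$$

For the converse, choose sets $S_{\mathcal C}\subset\operatorname{supp}\mu$ with $P(X\in S_{\mathcal C})-\mathbb E\,\mu(S_{\mathcal C})=\ell$, and put $A_{\mathcal C}=S_{\mathcal C}^\eta$. Separation gives $\mu(A_{\mathcal C}^\eta)=\mu(S_{\mathcal C})$, while $Q(\hat X\in A_{\mathcal C})\ge P(X\in S_{\mathcal C})-e_\eta$. ∎

For an accurate sampler, the leak is therefore the whole cost of freezing the noise. It can be bounded one step at a time.

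**Lemma 7 (Per-Step Leak).** *For a Gaussian codebook, $2\ell^2\le\sum_i\mathbb E_P\,\varphi(v_i)$, where $\varphi(v)=\mathbb E_Q[q_v\log q_v]$. Moreover $\varphi(v)\le|v|^2/2$ for all $v$, and*
$$\varphi(v)\le\alpha|v|^2+\beta|v|^4\qquad\text{for }|v|\le1 .$$

*Proof.* Apply Pinsker's inequality and expand $\mathrm{KL}(P_{X,\mathcal C}\|\mu\otimes Q_{\mathcal C})$ by the chain rule. By convexity, the $i$-th term can only increase if we also condition on the earlier indices. By (5) it then equals $\mathbb E_P\varphi(v_i)$.

The bound $|v|^2/2$ is data processing from $\xi_i$ to $\mathcal C_i$. Finally,
$$\varphi(v)\le\mathbb E_Qq_v^2-1=K^{-2}\sum_{k,l}\big(e^{|v|^2G_{kl}}-1\big),$$
and $e^y-1\le y+y^2$ for $|y|\le1$. ∎

The $\alpha$ terms add up to a multiple of the training loss and survive refinement of the schedule. The $\beta$ terms vanish under refinement.

## 4. The Codebook Threshold

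### 4.1 Above the Threshold: Every Source Is Sampled

**Theorem 8 (Sufficiency).** *Suppose $\operatorname{supp}\mu$ has diameter at most $R$ and is covered by at most $e^H$ balls of radius $\varepsilon\le R$. Put $L=\log(1+R^2/\varepsilon^2)$ and assume $H\ge\max(1,\log L)$. For $n\ge4096H$, use the schedule*
$$t_i=\frac H{R^2}\big((1+1/n)^i-1\big),$$
*stopped at the first $T$ with $t_T\ge H/\varepsilon^2$, so that $T\le4nL$. Define the network error $\gamma$ by*
$$\gamma^2=\sum_{i<T}h_i\,\mathbb E|(m-\hat m)(t_i,\Theta_{t_i})|^2+\varepsilon^{-2}\,\mathbb E|(m-\hat m)(\tau,\Theta_\tau)|^2 .$$
*Then every Gaussian codebook satisfies*
$$\mathbb E\,\Delta_{21\varepsilon}(\mu_{\mathcal C},\mu)\le c_0\Big(\sqrt{\alpha H}+\sqrt{\beta H^2/n}+\sqrt{H/n}+\gamma+e^{-H/2}\Big).$$

*Proof.* Note that $h_i=(t_i+H/R^2)/n$ and $\tau\le2H/\varepsilon^2$. Let $c$ be the centre of the cover nearest to $X$, and let $r_i=|X-m(t_i,\Theta_{t_i})|$.

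*Tails of the denoising error.* Fix $t=t_i>0$ and write $\Theta_t/t=X+Z/\sqrt t$. Let $\tilde X$ be the centre nearest to $\Theta_t/t$. Let $\zeta$ be the maximum of $0$ and the numbers $\langle Z,c'-c\rangle/|c'-c|$ over centres $c'\ne c$. Given $X$, each of these numbers is standard normal, so $\mathbb Ee^{\zeta^2/4}\le\sqrt2\,e^H$.

Comparing the distances from $\Theta_t/t$ to $\tilde X$ and to $c$ gives
$$|X-\tilde X|^2\le\varepsilon^2+2\zeta\,(|X-\tilde X|+\varepsilon)/\sqrt t .$$
Hence $|X-\tilde X|\le\varepsilon+2\zeta/\sqrt t$. Also
$$r_i\le|X-\tilde X|+\mathbb E\big[|X-\tilde X|\,\big|\,\Theta_t\big].$$
By Jensen's inequality, $\mathbb E\Psi(r_i)\le\mathbb E\Psi(2|X-\tilde X|)$ for every convex increasing $\Psi$. It follows that
$$\mathbb Ee^{t_ir_i^2/128}\le e^{t_i\varepsilon^2/16}\sqrt2\,e^H\le e^{3H/2}. \tag{6}$$

Put $w_i=h_ir_i^2$ and $w_*=1024H/n\le1/4$. Since $r_i\le R$, we have $nw_i\le t_ir_i^2+H$, and so $\mathbb Ee^{nw_i/128}\le e^{2H}$. Applying $y\mathbf 1_{y>8H}\le e^{y-4H}$ to $y=nw_i/128$ gives
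$$\sum_i\mathbb E[w_i\mathbf 1_{w_i>w_*}]\le\frac{128T}ne^{-2H}\le512e^{-H}. \tag{7}$$

*Baseline error.* We have $I(\tau)\le H+I(X;\Theta_\tau\mid c)\le H+\tau\varepsilon^2/2\le2H$. Monotonicity of $D$ and summation by parts give
$$\sum_ih_iD(t_i)-2I(\tau)\le\sum_ih_i\big(D(t_i)-D(t_{i+1})\big)\le h_0D(0)+\frac1n\sum_{i=1}^{T-1}h_{i-1}D(t_i)\le\frac{5H}n .$$
Thus $\sum_i\mathbb Ew_i\le5H$, and $2\mathcal E\le5H/n+\gamma^2$ by (3). By (6), $\mathbb P(r_T>20\varepsilon)\le e^{-H}$. Markov's inequality for the final network error now gives
$$e_{21\varepsilon}=O\big(\sqrt{H/n}+\gamma+e^{-H}\big).$$

*Leak.* Let $b_i=h_i|(m-\hat m)(t_i,\Theta_{t_i})|^2$, so that $|v_i|^2\le4\max(w_i,b_i)$. Lemma 7 gives three cases.

- If $b_i\ge w_i$, then $\varphi(v_i)\le2b_i$.
- If $b_i<w_i$ and $w_i>w_*$, then $\varphi(v_i)\le2w_i$.
- Otherwise $|v_i|\le1$, and $\varphi(v_i)\le(4\alpha+16\beta w_*)w_i$.

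Summing and using (7),
$$2\ell^2\le2\gamma^2+1024e^{-H}+5H(4\alpha+16\beta w_*).$$
Theorem 6 completes the proof. ∎

The theorem needs no smoothness of the data or of the network, and the ambient dimension does not appear.

### 4.2 Below the Threshold: Every Unbiased Codebook Fails

One might hope that a better design removes the $\beta$ term. The obstruction is that the weight a codebook gives to a mode is very sensitive to the length of the mode's projection on the span of the codebook. For a generic set of modes, no design can make these lengths equal.

**Theorem 9 (Necessity).** *For all large $N$, with $H=\log N$, there is a uniform distribution $\mu$ on $N$ unit vectors in dimension $\lceil H^5\rceil$ such that the following hold for every sampler.*

*(a) Every unbiased codebook, which may depend on $\mu$ and on the sampler, satisfies*
$$\mathbb E\,\Delta_{1/2}(\mu_{\mathcal C},\mu)\ge1-c_0\,(KT/H^2)^{1/4}-3e_{1/2}.$$

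*(b) The independent codebook satisfies, for every $T$,*
$$\mathbb E\,\Delta_{1/2}(\mu_{\mathcal C},\mu)\ge\operatorname{erf}\sqrt{H/(32K)}-c_0H^{-1/2}-3e_{1/2}.$$

*Proof. The source.* Draw $N$ independent points from the uniform measure $\sigma$ on the sphere. A union bound shows that, with probability tending to one, all inner products between distinct points are at most $3H^{-2}$ in absolute value. In particular the points are more than $1$ apart.

Consider the functions
$$\Lambda(x)=\sum_{i<T'}\log\Big(\frac1K\sum_ke^{\langle c_{ik},x\rangle}\Big),\qquad F(x)=\min\big\{1,\,(u+1-|\Lambda(x)-s|)_+\big\},$$
with $KT'\le H^2$, $|c_{ik}|\le N$, $s\in[0,5H]$ and $u\in[1,H]$. On the sphere, $F$ is $1$-Lipschitz in each of $c_{ik}$, $s$ and $u$. These functions therefore have a $1/(4H)$-net in the supremum norm of size $\exp O(H^8)$.

By Hoeffding's inequality, the empirical mean of one net function exceeds its expectation by $1/(2H)$ with probability at most $\exp(-N/(2H^2))$. We may thus fix the points so that the inner product bound holds and
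$$\mu(F)\le\sigma(F)+1/H\qquad\text{for all these }F. \tag{8}$$

*The early steps.* Let $X'$ be an independent copy of $X$. By (1) and the bound $\mathrm{KL}\le\log(1+\chi^2)$,
$$\tfrac12\int_0^{H/2}(1-D)=\mathrm{KL}\big(\Theta_{H/2}\,\big\|\,W_{H/2}\big)\le\log\mathbb Ee^{H\langle X,X'\rangle/2}\le\log\big(e^{-H/2}+e^{3/(2H)}\big)=O(1/H).$$
Since $1-D$ is non-decreasing,
$$\mathbb E|m(s,\Theta_s)|^2=1-D(s)=O(H^{-2})\qquad\text{for }s\le H/4. \tag{9}$$

If $\tau<H/4$, then $I(\tau)\le H/8$, and Fano's inequality gives $e_{1/2}\ge1/2$. Both claims are then trivial, as they are when $\mathcal E>1$. Otherwise let $T'$ be the first index with $t:=t_{T'}\ge H/4$. By (3), (9) and $I(\tau)\le H$, we have $\mathcal E\ge t/4-H$. Hence $t\le5H$.

Let $P'$ be the law of the first $T'$ planted steps when $v_i$ is replaced by $\sqrt{h_i}X$. On these steps, (3) and (9) give
$$\mathrm{KL}(P\|P')=\tfrac12\sum_{i<T'}h_i\,\mathbb E|\hat m(t_i,\Theta_{t_i})|^2\le O(1/H)+2\mathcal E .$$
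Let $\ell'$ be the total variation distance between $P'$ and $\mu\otimes Q$ on $(X,\mathcal C_0,\dots,\mathcal C_{T'-1})$. Pinsker's inequality and the converse in Theorem 6 yield
$$\mathbb E\,\Delta_{1/2}(\mu_{\mathcal C},\mu)\ge\ell'-O(H^{-1/2})-3e_{1/2}. \tag{10}$$

*Part (b).* The statistic $K^{-1}\sum_{i<T'}\sum_k\sqrt{h_i}\langle X,\mathcal C_i(k)\rangle$ has law $\mathcal N(t/K,t/K)$ under $P'$ and $\mathcal N(0,t/K)$ under $\mu\otimes Q$. By (4), $\ell'\ge\operatorname{erf}\sqrt{t/(8K)}$, and (10) gives the claim.

*Part (a).* We may assume $M:=KT\le H^2$. By (5), the density of $P'$ with respect to $\mu\otimes Q$ is $q=e^{\Lambda(X)-t/2}$, where $c_{ik}=\sqrt{h_i}\,\mathcal C_i(k)$. Since $\mathbb Eq=1$, for every $u>0$ we have
$$1-\ell'=\mathbb E\min(1,q)\le(\mu\otimes Q)\big(|\Lambda(X)-t/2|\le u\big)+2e^{-u}. \tag{11}$$
Take $u=(H^2/M)^{1/4}$, so that $1\le u\le\sqrt H$ and $u+1\le t/4$.

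Unbiasedness gives $\mathbb E\sum|c_{ik}|^2=Ktd$. Thus all $|c_{ik}|\le N$ except with probability $O(1/H)$. By (8), it remains to bound $\sigma(|\Lambda-t/2|\le u+1)$ for a fixed codebook.

Choose an $M$-dimensional subspace containing all the $c_{ik}$. Write the projection of $x\sim\sigma$ on it as $\rho\omega$ with $|\omega|=1$. Then $\Lambda(x)=\Lambda(\rho\omega)$, the variables $\rho$ and $\omega$ are independent, and $\rho^2\sim\operatorname{Beta}(M/2,(d-M)/2)$. The density of $\log\rho^2$ is log-concave. Its variance is
$$\psi'(M/2)-\psi'(d/2)\ge\frac2M-\frac2{d-2}\ge\frac1M,$$
where $\psi'$ is the trigamma function. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007), so this density is at most $\sqrt M$.

The function $\Lambda$ is convex and $\Lambda(0)=0$. Hence $\Lambda(\rho\omega)/\rho$ is non-decreasing in $\rho$. If $\rho_1<\rho_2$ both satisfy $|\Lambda(\rho\omega)-t/2|\le u+1$, then
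$$\frac{\rho_2}{\rho_1}\le\frac{t/2+u+1}{t/2-u-1}\le1+\frac{8(u+1)}t .$$
For each $\omega$, the admissible values of $\log\rho^2$ therefore lie in an interval of length $16(u+1)/t$. This gives
$$\sigma(|\Lambda-t/2|\le u+1)\le16(u+1)\sqrt M/t=O(1/u).$$
By (11), $\ell'\ge1-O(1/u)$. Since $H^{-1/2}\le1/u$, the claim follows from (10). ∎

**Corollary 10 (The Threshold).** *Let $H\to\infty$ with $R/\varepsilon$ fixed.*

*(a) Use the exact denoiser and the schedule of Theorem 8. Then $\mathbb E\Delta_{21\varepsilon}\to0$, uniformly over sources, for centred codebooks with $K\le H$ and $KT/H^2\to\infty$. The same holds for independent codebooks with $K/H\to\infty$ and $T/H\to\infty$.*

*(b) Use the sources of Theorem 9 and any samplers with $e_{1/2}\to0$. Then $\mathbb E\Delta_{1/2}\to1$ for all unbiased codebooks with $KT/H^2\to0$. The same holds for independent codebooks with $K/H\to0$.*

*Proof.* Insert the values of $\alpha$ and $\beta$ into Theorem 8, using $n\ge T/(4L)$, and apply Theorem 9. ∎

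The sources in (b) belong to the class in (a) with $R=2$ and $\varepsilon=1/42$, so the two parts match.

## 5. Attractor Geometry

We now describe what an independent codebook samples when $K$ is far below $H$.

### 5.1 The Fine-Step Limit

**Theorem 11 (Frozen Brownian Motion).** *Fix $\tau$ and a correlation matrix $G$. Let $\hat m$ be bounded, continuous and uniformly Lipschitz in $\theta$. For a continuous path $w$, put $\mathcal F(w)=\hat m(\tau,\theta_\tau)$, where $\theta_t=\int_0^t\hat m(s,\theta_s)\,ds+w_t$. As $\max_ih_i\to0$, the random measure $\mu_{\mathcal C}$ converges in distribution, in the weak topology, to*
$$\operatorname{Law}\big(\mathcal F(\sqrt\alpha\,B+\sqrt{1-\alpha}\,B')\,\big|\,B\big),$$
*where $B,B'$ are independent Brownian motions.*

*Proof.* We identify the random measure through several simultaneous runs, as in Le Jan and Raimond (2004). Run the model $p$ times with one codebook. The vectors $(\xi_i^1,\dots,\xi_i^p)$ are independent and identically distributed over $i$, with mean zero. Their covariance has diagonal blocks $I$ and off-diagonal blocks $\alpha I$.

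By the functional central limit theorem, the $p$ interpolated noise paths converge jointly to $(\sqrt\alpha B+\sqrt{1-\alpha}B^j)_{j\le p}$, with independent Brownian motions $B,B^j$. By Grönwall's inequality, $\mathcal F$ is continuous, and the scheme (2) converges to it uniformly on compact sets of paths. The outputs therefore converge jointly.

For bounded continuous $f_j$, the moment $\mathbb E\prod_j\mu_{\mathcal C}(f_j)=\mathbb E\prod_jf_j(\hat X^j)$ thus converges to the corresponding moment of the stated limit. These moments determine the law of the random measure. ∎

The exact denoiser satisfies the hypotheses, since its Jacobian is a posterior covariance. In that case the driving Brownian motion can be realised as the innovation process
$$U_t=W_t+\int_0^t\big(X-m(s,\Theta_s)\big)\,ds. \tag{12}$$
The process $\Theta$ is the strong solution driven by $U$, and $m(\tau,\Theta_\tau)\to X$ almost surely. Hence $X$ is a function of $U$. Letting $\tau\to\infty$ in Theorem 11 gives the *ideal attractor*
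$$\mu_B=\operatorname{Law}(X\mid B),\qquad B=\sqrt\alpha\,U+\sqrt{1-\alpha}\,U',$$
where $U'$ is an independent Brownian motion.

For centred codebooks, $\mu_B=\mu$. For the rest of this section we take independent codebooks, so $\alpha=1/K$.

### 5.2 Entropy and Dimension

Let $\mu_N$ be the uniform distribution on the standard basis $\mathbf e_1,\dots,\mathbf e_N$ of $\mathbb R^N$, and let $D_N$ be its denoising error. Part (b) of the next lemma is the simplest case of the known all-or-nothing phenomenon (Niles-Weed and Zadik, 2020).

**Lemma 12 (Information in the Frozen Path).**

*(a) Let $J$ be a function of $X$ with finitely many values, and let $c$ be a non-zero vector-valued function of $J$. For $0\le s<t$,*
$$I(J;B)\ge\frac{\big(\int_s^t\mathbb E\langle X-m(y,\Theta_y),c\rangle\,dy\big)^2}{2K(t-s)\,\mathbb E|c|^2}.$$

*(b) For fixed $\kappa\in(0,1)$, we have $D_N\to1$ uniformly on $[0,2(1-\kappa)\log N]$ as $N\to\infty$.*

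*Proof.* (a) The vector $Z=(B_t-B_s)/\sqrt{t-s}$ is standard Gaussian. By (4) and the Cauchy–Schwarz inequality,
$$I(J;B)\ge I(J;Z)\ge\tfrac12\mathbb E\big|\mathbb E[Z\mid J]\big|^2\ge\frac{(\mathbb E\langle Z,c\rangle)^2}{2\,\mathbb E|c|^2}.$$
Now use (12) and the independence of $W$ and $U'$ from $X$.

(b) By monotonicity it suffices to take $t=2(1-\kappa)\log N$. Write $X=\mathbf e_J$. Then $1-D_N(t)$ is the expected posterior probability of $J$. That probability is at most
$$\exp\Big(t+W_{t,J}-\max_{j\ne J}W_{t,j}\Big).$$
The maximum equals $(1+o(1))\,t/\sqrt{1-\kappa}$ in probability, so the posterior probability tends to zero. ∎

**Theorem 13 (Entropy Deficit).** *Let $J$ be the cell of $X$ in a finite partition. The expected entropy that $\mu_B$ loses on this partition is $I(J;B)=H(J)-H(J\mid B)$.*

*(a) For every source, $I(J;B)\le H(J)/K$.*

*(b) For $\mu_N$ and the partition into points, $I(J;B)=(1-o(1))(\log N)/K$.*

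*(c) Let $V=\mathbb E|X-\mathbb EX|^2>0$, and let $\mathsf R$ be the quadratic rate–distortion function of $\mu$. If $\mathbb E|X-\mathbb E[X\mid J]|^2\le V/16$, then*
$$I(J;B)\ge\frac{\mathsf R(V/2)}{16K}.$$

*Proof.* (a) For a cell $A$, Theorem 3(a) gives
$$\mathbb E\,\mu_B(A)^{1+u}\le\mu(A)^{(1+u)/(1+\alpha u)}, \tag{13}$$
with equality at $u=0$. Differentiating there gives
$$\mathbb E[\mu_B(A)\log\mu_B(A)]\le(1-\alpha)\,\mu(A)\log\mu(A).$$
Sum over the cells.

(b) Apply Lemma 12 with $c=X$, $s=0$ and $t=2(1-\kappa)\log N$, noting that $\mathbb E\langle X-m,X\rangle=D_N$. Then let $\kappa\to0$ and use (a).

(c) Choose $t$ with $D(t)=V/2$, and put $c=\mathbb E[X\mid J]-\mathbb EX$, so that $\mathbb E|c|^2\le V$. On $[0,t]$,
$$\mathbb E\langle X-m,c\rangle=D-\mathbb E\big\langle X-m,\,X-\mathbb E[X\mid J]\big\rangle\ge V/2-V/4 .$$
Lemma 12(a) gives $I(J;B)\ge tV/(32K)$. Finally, $\mathsf R(V/2)\le I(t)\le tV/2$ by (1). ∎

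Part (c) shows that the loss is not peculiar to a worst-case construction. It grows with the information content of any source.

The same fraction governs fractal dimension. Write $\dim\nu$ for the lower Hausdorff dimension of a measure, which is the $\nu$-essential infimum of
$$\liminf_{r\to0}\frac{\log\nu(\{y:|y-x|\le r\})}{\log r}.$$
It is standard that dyadic cubes may replace balls here.

**Theorem 14 (Dimension of the Attractor).** *For every source, almost surely,*
$$\dim\mu_B\ge(1-1/K)\dim\mu .$$
*For every $K$ and $\kappa>0$, there is a self-similar source of positive dimension with*
$$\mathbb E\dim\mu_B\le(1-1/K+\kappa)\dim\mu .$$

*Proof. Lower bound.* Fix $u>0$. Let $A_j$ be the dyadic cube of side $2^{-j}$ containing $X$, and put
$$Y_j=\mu_B(A_j)\big/\mu(A_j)^{(1-\alpha)/(1+\alpha u)}.$$
Summing (13) over cubes gives $\mathbb EY_j^u\le1$. By the Borel–Cantelli lemma, $Y_j\le j^{2/u}$ for all large $j$, almost surely. Take logarithms and let $j\to\infty$, then let $u\to0$ along a sequence. Since $X$ has law $\mu_B$ given $B$, the bound follows.

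*Sharpness.* We may assume $\kappa<1$. Let $X=\sum_{p\ge0}r^p\mathbf e_{J_p}$, with independent uniform digits $J_p\in\{1,\dots,N\}$ and $r\le1/5$. Moran's equation $Nr^s=1$ gives $\dim\mu=\log N/\log(1/r)$.

Fix $p$ and a time $t=yr^{-2p}$ with $y\ge1$. Write $Y^\circ=Y-\mathbb E[Y\mid\Theta_t]$, and let $X_<$ and $X_>$ be the parts of the series before and after term $p$. Since $\|\mathbf e_{J_p}^\circ\|_2\le1$,
$$\mathbb E\langle X^\circ,\mathbf e_{J_p}\rangle\ge r^p\,\mathbb E|\mathbf e_{J_p}^\circ|^2-\|X_<^\circ\|_2-\|X_>^\circ\|_2 .$$
Revealing the other digits shows that $\mathbb E|\mathbf e_{J_p}^\circ|^2\ge D_N(y)$. Also $\|X_>^\circ\|_2\le2r^{p+1}$.

Distinct values of $X_<$ are at least $r^{p-1}$ apart, and $|\Theta_t/t-X_<|\le r^p(2+|Z|)$ with $Z\sim\mathcal N(0,I_N)$. The nearest-point estimate of $X_<$ therefore has error at most $2r^p(2+|Z|)$. It is exact unless $2(2+|Z|)\ge1/r$. For fixed $N$ and $r\to0$, we obtain, uniformly in $p$ and $y\ge1$,
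$$\mathbb E\langle X^\circ,\mathbf e_{J_p}\rangle\ge r^p\big(D_N(y)-o(1)\big).$$

Apply Lemma 12 with $c=\mathbf e_{J_p}$ on the window $1\le y\le2(1-\kappa)\log N$. Choosing first $N$ large and then $r$ small gives $I(J_p;B)\ge(1/K-\kappa)\log N$ for all $p$. Hence
$$H(J_0,\dots,J_{p-1}\mid B)\le p\,(1-1/K+\kappa)\log N .$$
The ball of radius $2r^p$ about $X$ contains all points sharing its first $p$ digits. Fatou's lemma therefore bounds the expected lower local dimension of $\mu_B$ at $X$ by $(1-1/K+\kappa)\dim\mu$. ∎

### 5.3 The Exact Error Profile

**Theorem 15 (Worst-Case Error).** *Every finitely supported source with Shannon entropy $H$ satisfies*
$$\mathbb E\,\mathrm{TV}(\mu_B,\mu)\le\operatorname{erf}\sqrt{\frac{2H+1}{8K}}+\frac1K .$$
*For $\mu_N$, if $N\to\infty$ and $H/K\to\lambda\in(0,\infty)$, then $\mathbb E\,\mathrm{TV}(\mu_B,\mu)\to\operatorname{erf}\sqrt{\lambda/4}$.*

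*Proof.* Let the atoms $x_j$ have masses $p_j$, and choose $z_j$ with $\mathbb P(Z\ge z_j)=p_j$. By Theorem 3(b),
$$\mathbb E\,\mathrm{TV}(\mu_B,\mu)=\sum_j\sup_{A'}\big[\mathbb P(X=x_j,B\in A')-p_j\mathbb P(B\in A')\big]\le\sum_jp_j\,\mathrm{TV}\big(\operatorname{Law}(Z'\mid Z\ge z_j),\mathcal N(0,1)\big).$$

Given $Z=z$, the variable $Z'$ has law $\mathcal N(\sqrt\alpha z,1-\alpha)$. Changing its variance to one costs at most $1-\sqrt{1-\alpha}\le\alpha$ in total variation. By (4), its distance from $\mathcal N(0,1)$ is thus at most $\alpha+\operatorname{erf}\sqrt{\alpha z^2/8}$.

The law of $Z$ given $Z\ge z_j$ has variance at most one and relative entropy $\log(1/p_j)$. By (4), its second moment is at most $1+2\log(1/p_j)$. The function $y\mapsto\operatorname{erf}\sqrt y$ is increasing and concave, so Jensen's inequality proves the upper bound.

For the limit, note that $\mathbb E\,\mathrm{TV}(\mu_B,\mu)$ is the distance between the joint law of $(X,B)$ and the product of its marginals. Put $t=2(1-\kappa)H$ and $S=\langle B_t,X\rangle/\sqrt t$. Under the product law, $S$ is standard normal. Under the joint law, (12) shows that $S$ is a standard normal variable plus
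$$\sqrt{t/K}\,\Big(1-\frac1t\int_0^t\langle m(s,\Theta_s),X\rangle\,ds\Big).$$
The integrand is non-negative and has mean $1-D_N(s)$. By Lemma 12(b), $S$ converges in law to $\mathcal N(\sqrt{2(1-\kappa)\lambda},1)$. Lower semicontinuity of total variation and (4) give a lower limit of at least $\operatorname{erf}\sqrt{(1-\kappa)\lambda/4}$. Let $\kappa\to0$. ∎

The upper bound used only that $X$ is a function of Gaussian noise. On orthogonal modes, an exact diffusion sampler is thus asymptotically as sensitive to a partly frozen Brownian motion as any generator can be.

## 6. Practical Implications

### 6.1 Explaining the Reported Behaviour

FID is computed from the first two moments of features chosen before the codebook. By Proposition 4, freezing an independent codebook with $K=64$ changes each moment by a mean square of at most $1/64$ of its single-sample variance. This holds for every network, schedule and image size. Theorem 13 adds that the ideal attractor keeps at least $63/64$ of the entropy at every resolution. These results account for the quality and diversity reported by Ohayon et al. (2025).

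### 6.2 What Fixed Features Miss

A small fraction of a large entropy is a large factor in the number of modes. By Theorem 13(b), the ideal attractor of $N$ orthogonal modes has the entropy of about $N^{1-1/K}$ modes. By Theorem 9(b), it misses almost all of the data mass when $K\ll\log N$, while Proposition 4 continues to hold. A good FID therefore does not certify that a codebook model covers its data.

### 6.3 Two Design Rules

1. **Centre each list.** This keeps the codebook unbiased, needs no retraining, and removes the only error term that more steps cannot reduce.
2. **Budget the total number of words.** After centring, and in the range $K\le H$, steps and words per step are interchangeable. The relevant quantity is $KT$.

## 7. Conclusion

Planting a noisy path in a codebook model reduces its accuracy to a collage error and a leak. Bounding the leak from both sides gives the threshold $KT\asymp H^2$, which is quadratic in the entropy although a count of outputs is linear in it. Independent codebooks also freeze a fraction $1/K$ of the driving noise. They pass fixed tests, and in the worst case lose that same fraction of entropy and dimension.

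Some questions remain open. Theorem 9 covers unbiased codebooks and samplers with small baseline error, so it does not rule out gains from training a deterministic codebook jointly with the network. We have not shown that the factor $L$ in the step count of Theorem 8 is necessary. The index selection rules used for compression and restoration are outside the scope of this paper.

## References

A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

M. F. Barnsley. *Fractals Everywhere*. Academic Press, 1988.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

A. Dooms. Fractals made practical: denoising diffusion as partitioned iterated function systems. arXiv:2603.13069, 2026.

D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

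M. Havasi, R. Peharz and J. M. Hernández-Lobato. Minimal random code learning: getting bits back from compressed model parameters. *ICLR*, 2019.

J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

J. E. Hutchinson. Fractals and self-similarity. *Indiana Univ. Math. J.*, 30, 1981.

D. P. Kingma, T. Salimans, B. Poole and J. Ho. Variational diffusion models. *NeurIPS*, 2021.

Y. Le Jan and O. Raimond. Flows, coalescence and noise. *Ann. Probab.*, 32, 2004.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. A*, 460, 2004.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

G. Ohayon, H. Manor, T. Michaeli and M. Elad. Compressed image generation with denoising diffusion codebook models. arXiv:2502.01189, 2025.

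D. Padhya. Demand and steering: a predictive model of zero-shot diffusion codecs and the codec it prescribes. arXiv:2611.19192, 2026.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 60, 2014.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

## Notation Summary

| Symbol | Meaning |
|---|---|
| $t,\ h_i,\ T$ | Signal-to-noise ratio, step size, number of steps |
| $m,\ \hat m,\ D$ | Exact denoiser, network, denoising error |
| $\mathcal E,\ e_\eta$ | Collage error and baseline error |
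| $K,\ \alpha,\ \beta$ | Words per step, mean and mean square of their correlations |
| $\mu_{\mathcal C},\ \mu_B$ | Attractor measure and ideal attractor |
| $P,\ Q,\ \ell$ | Planted law, sampling law, leak |
| $\Delta_\eta$ | Coupling distance at resolution $\eta$ |
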